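# Overfitting undoes causality-aware confounding adjustment: the exact leak and the minimax cost of removing it in high-dimensional anticausal prediction tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causality-aware adjustment regresses the inputs on the confounders and the output, and subtracts only the confounder term. When the number of inputs $p$ is fixed and the sample size $n$ grows, this frees the predictions from confounding. We ask what happens when $p$ is comparable to $n$. In the Gaussian linear model, the test predictions of every linear learner contain the confounder-only prediction of the output, multiplied by the gap between the learner's training and test slopes. This leak occurs even if the confounders have no effect on the inputs, and it can make the approach less stable than residualization. Our main result determines the smallest leak that any adjustment can guarantee for all linear learners at a given loss of statistical efficiency. The bounds hold in finite samples and agree up to a factor $1-2p^{-1/3}$. They show that, when $p\asymp n$, preprocessing cannot combine a root-$n$ leak with a vanishing loss of efficiency. A correction applied after training achieves both, for a class of learners that includes ridge regression.

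## 1 Introduction

Confounding adjustment in machine learning is usually a preprocessing step. The inputs are cleaned once and then passed to whichever learner the analyst prefers. Chaibub Neto [1] compared two such steps in anticausal prediction tasks: linear residualization and the causality-aware adjustment of [2]. The causality-aware inputs have stronger covariances with the output, and they give predictions that are stable under shifts in the association between confounders and output.

These results treat the regression coefficients as consistently estimated. In neuroimaging, which motivates [1], there are often more inputs than subjects. Each coefficient is still accurate, but the learner adds up $p$ small errors, using weights fitted to the same noise. In this paper, we ask whether the predictions remain unconfounded in this regime, and what it costs to make them so.

We first show that the causality-aware adjustment converts overfitting into confounding, according to an exact formula (Theorem 1). We then find the optimal trade-off between this leak and statistical efficiency, over all adjustments (Theorems 2 and 3). The trade-off can be escaped by correcting the fitted model (Theorem 4). Finally, for least squares, we show that the stability comparison of [1] reverses beyond an explicit value of $p/n$ (Theorem 5).

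Several related failures are known. Batch corrections that protect group differences exaggerate significance within the corrected sample [4]. Harmonization inflates test performance when it uses test labels [5], and nonlinear learners can recover confounders from residualized features [6]. The leak studied here occurs on independent test data, without test labels, for linear learners and a correctly specified model.

The closest work is that of Wald et al. [7]. They prove that interpolating classifiers cannot be invariant in a two-environment Gaussian model with a sufficiently strong spurious signal, and they restore invariance by holding out half of the data. Cross-fitting has also been used for confounder control in deep networks [8]. Our formula needs neither interpolation nor a spurious signal, and our minimax result says how much information any preprocessing remedy must give up.

We borrow three ideas. The first, from adaptive data analysis [9, 10], is to prove a lower bound using one query aligned with the errors in earlier answers. That literature obtains minimax rates, whereas we obtain the leading constant along the whole trade-off curve. The second is Gaussian randomization [11], with the noise taken from an orthogonal transformation of the data as in [12]. The third is Stein's estimate of optimism [13], computed with a random probe as in [14].

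## 2 Background

### 2.1 Notation and model

Let $X\in\mathbb R^p$, $Y\in\mathbb R$ and $A\in\mathbb R^k$ be the inputs, output and confounders. We use the model of [1] with Gaussian errors,
$$X=\Gamma A+\gamma Y+W,\qquad W\sim N_p(0,\Sigma)\ \text{ independent of }(A,Y).$$
The parameters $\Gamma$, $\gamma$ and $\Sigma\succ0$ are unknown. The law of $(A,Y)$ is unrestricted and may differ between training and testing. We write $\|v\|_\Sigma^2=v^T\Sigma v$.

Boldface denotes training matrices with $n$ rows. We condition on $(\mathbf A,\mathbf Y)$, assume that it has rank $k+1<n$, and scale the output so that $\|\mathbf Y\|^2=n$. Let $\hat\phi$ be the least squares coefficient of $\mathbf Y$ on $\mathbf A$, and put
$$\mathbf Y_\perp=\mathbf Y-\mathbf A\hat\phi,\qquad N=\|\mathbf Y_\perp\|^2=n(1-R^2).$$
For $a\in\mathbb R^k$, define
$$\pi(a)=\hat\phi^Ta,\qquad h(a)=a^T(\mathbf A^T\mathbf A)^{-1}a,\qquad g(a)=\pi(a)^2/N.$$
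Thus $\pi(a)$ predicts the output from the confounders alone. The averages of $h$ and $g$ over the training rows are $k/n$ and $R^2/N$. (An intercept can be included as a constant confounder, with $a$ read as a difference between two confounder values.)

### 2.2 Residualization and the causality-aware adjustment

Regressing $\mathbf X$ on $(\mathbf A,\mathbf Y)$ gives coefficients $\hat\Gamma,\hat\gamma$ and residuals $\hat{\mathbf W}$. Regressing it on $\mathbf A$ alone gives $\hat\Omega$. The causality-aware and residualized inputs are
$$\hat X_c=X-\hat\Gamma A,\qquad \hat X_r=X-\hat\Omega A.$$
Both coefficient matrices are fitted on the training set and reused on the test set. For residualization this is the convention of [3], while [1] pools the two sets.

### 2.3 The leak of a linear learner

Suppose that a learner returns weights $\beta$, and that test inputs are adjusted to $X-\tilde\Gamma A$. The score is then
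$$\hat Y=(\beta^T\gamma)\,Y+\ell(A)+\beta^TW,\qquad \ell(a)=\beta^T(\Gamma-\tilde\Gamma)a.$$
We call $\ell$ the *leak*. Given the training data, the criterion $\hat Y\perp\!\!\!\perp A\mid Y$ used in [1] holds in every target population exactly when $\ell\equiv0$. The *standardized leak* $\ell(a)/\|\beta\|_\Sigma$ expresses the leak in units of the noise in the score.

## 3 Results

All proofs are in the Supplement.

### 3.1 Overfitting reintroduces the confounder

For weights $\beta$, let $b^{tr}=\beta^T\hat\gamma$ and $b^{ts}=\beta^T\gamma$. These are the coefficients of $Y$ in the training and test scores. In particular, $b^{tr}=\mathbf Y^T\hat{\mathbf X}_c\beta/n$.

**Theorem 1.** *Given the adjusted training data, the adjusted inputs of a test subject with $(A,Y)=(a,y)$ satisfy*
$$\hat X_c\sim N_p\big(\gamma y+\pi(a)(\hat\gamma-\gamma),\ (1+h(a))\Sigma\big),\qquad
\hat X_r\sim N_p\big(\gamma y-\pi(a)\gamma,\ (1+h(a))\Sigma\big).$$
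*If $\beta$ is any function of the adjusted training data, the corresponding leaks are*
$$\ell_c(a)=(b^{tr}-b^{ts})\,\pi(a)+\sqrt{h(a)}\,\|\beta\|_\Sigma\,\xi,\qquad
\ell_r(a)=-b^{ts}\,\pi(a)+\sqrt{h(a)}\,\|\beta\|_\Sigma\,\xi,$$
*where $\xi\sim N(0,1)$ is independent of those data.*

Residualization therefore overcorrects in proportion to the signal that was learned. The causality-aware adjustment leaks in the opposite direction, in proportion to the noise that was fitted. This applies to the lasso, logistic regression and linear support vector machines, including any tuning done on the adjusted data.

For instance, suppose that the inputs are pure noise, so that $\gamma=0$ and $\Gamma=0$. Any linear learner that interpolates $\mathbf Y$ from $\hat{\mathbf X}_c$ has $b^{tr}=1$ and $b^{ts}=0$. Its test prediction is $\pi(A)$ plus mean-zero noise. The adjustment has inserted the entire confounder-only prediction into inputs that were independent of the confounders.

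### 3.2 The minimax cost of removing the leak

We now ask whether a different adjustment can do better. By an *adjustment* we mean any rule, possibly nonlinear and randomized, that turns the training data into a pair $(T,\tilde\Gamma)$. The learner receives $T$, and test inputs are replaced by $X-\tilde\Gamma A$. This includes both methods above, together with their shrinkage, sample-split and cross-fitted versions.

An adjustment could avoid overfitting by giving the learner nothing, so we also measure what it preserves. It has *efficiency loss at most $\varepsilon$* if some estimator $\tilde\gamma(T)$ satisfies
$$E\|\tilde\gamma-\gamma\|^2_{\Sigma^{-1}}\le(1+\varepsilon)\,p/N\quad\text{for all }(\Gamma,\gamma,\Sigma).\tag{1}$$
Here $p/N$ is the minimax risk with the raw data, attained by $\hat\gamma$. Since the adjustment is chosen before the learner, its guarantee is
$$L(a)=\sup_{\Gamma,\gamma,\Sigma}\ \sup_{\beta(T)\ne0}\ E\big[\ell(a)^2/\|\beta\|_\Sigma^2\big].$$
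For $t\ge0$, define
$$\Psi(t)=\frac{p+t}{1+t},\qquad \underline\Psi(t)=\max\Big\{\frac{p-t}{1+t},\ \frac{p+t}{(1+\sqrt t)^2}\Big\}.$$

**Theorem 2.** *Let $\varepsilon\ge0$. Every adjustment with efficiency loss at most $\varepsilon$ satisfies*
$$L(a)\ge h(a)+g(a)\,\underline\Psi(p\varepsilon)\quad\text{for all }a.$$
*The perturbed adjustment defined below has efficiency loss at most $\varepsilon$ and satisfies*
$$L(a)=h(a)+g(a)\,\Psi(p\varepsilon)=h(a)+\frac{\pi(a)^2}{N}\cdot\frac{p(1+\varepsilon)}{1+p\varepsilon}\quad\text{for all }a.$$
*Moreover, $\underline\Psi/\Psi\ge\max\{1/2,\ 1-2p^{-1/3}\}$ everywhere. At $\varepsilon=0$ the bounds coincide, and the causality-aware adjustment attains them.*

The *perturbed adjustment* requires no estimate of $\Sigma$. It is computed as follows.

1. Choose a unit vector $\mathbf e\in\mathbb R^n$ orthogonal to $\mathbf Y$ and the columns of $\mathbf A$, without looking at $\mathbf X$. Set $U=\mathbf X^T\mathbf e$ and $\mathbf W'=\hat{\mathbf W}-\mathbf eU^T$.
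2. Give the learner the training inputs
$$\tilde{\mathbf X}=\mathbf Y\tilde\gamma^T+\mathbf W',\qquad \tilde\gamma=\hat\gamma+\sqrt{\varepsilon/N}\,U.$$
3. Adjust the test inputs using
$$\tilde\Gamma=\hat\Gamma+\frac{p-1}{1+p\varepsilon}\sqrt{\varepsilon/N}\;U\hat\phi^T.$$

To interpret Theorem 2, take $p\asymp N\asymp n$, $h(a)\asymp1/n$, $|\pi(a)|\asymp1$ and $\varepsilon\le1$. The best guaranteed standardized leak is then of order
$$(1+n\varepsilon)^{-1/2}.$$
At full efficiency a leak of constant order is unavoidable, and the causality-aware adjustment is already optimal. The leak and the efficiency loss can vanish together, for example both at rate $n^{-1/3}$. A root-$n$ leak, however, costs a constant fraction of the sample.

For comparison, split the data into two parts whose Gram matrices for $(\mathbf A,\mathbf Y)$ are in the ratio $1:\varepsilon$. Training on the first part and estimating $\Gamma$ on the second gives $L=(h+g)(1+1/\varepsilon)$. The perturbed adjustment removes the inflation of $h$. When $p\varepsilon\to\infty$, no adjustment, cross-fitted or otherwise, improves the factor multiplying $g$ to first order.

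### 3.3 Bounded effects and prediction error

Condition (1) concerns estimation and allows arbitrarily large effects. The same trade-off holds for prediction with effects of moderate size.

Take $\Sigma=I_p$ and $s>0$, and put $\Omega=\Gamma+\gamma\hat\phi^T$. Consider the prior under which $\gamma$ and the rows $\Omega_j$ are independent, with
$$\gamma\sim N_p\big(0,\tfrac sp I_p\big),\qquad \Omega_j\sim N_k\big(0,\tfrac{Ns}{p}(\mathbf A^T\mathbf A)^{-1}\big).\tag{2}$$
Let $\bar L(a)$ be defined like $L(a)$, with the supremum over parameters replaced by an average over (2). Precisely, it is the supremum of $E[\ell(a)^2/\|\beta\|^2]$ over jointly measurable families of learners $\beta(T;\gamma)$.

On perfectly deconfounded test inputs with $E[Y^2]=1$, weights $\beta$ have mean squared error $\mathrm{MSE}_0(\beta)=(1-\beta^T\gamma)^2+\|\beta\|^2$. We say that an adjustment *costs at most $\Delta$* if some learner $\beta(T)$ has $E[\mathrm{MSE}_0]$ within $\Delta$ of the best value attainable from the raw data.

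**Theorem 3.** *Put $\kappa=Ns/(Ns+p)$ and $\eta=1+\kappa/N+\kappa s$. Every adjustment that costs at most $\Delta$ satisfies*
$$\bar L(a)\ge\kappa\Big\{h(a)+\frac{p\,g(a)}{2(1+t)}\Big\},\qquad t=\frac{2\eta^2N\Delta}{\kappa}+\frac{\kappa s^2N}{p}.$$
*The perturbed adjustment costs at most $2/p+\varepsilon p/N$.*

In the regime considered above, with $s$ fixed and $2/p\le\Delta\le1$, the optimal value of $\bar L(a)$ is therefore of exact order $1/(1+n\Delta)$.

## 4 Correcting the predictions after training

The lower bounds apply because $\tilde\Gamma$ must serve every learner. Once the learner is known, Theorem 1 shows that we only need to estimate one number, $b^{tr}-b^{ts}$.

Train on $\tilde{\mathbf X}$ with $\varepsilon=0$. These are the causality-aware inputs with the single residual vector $U$ withheld, and they have no efficiency loss in the sense of (1). Write the weights as $\beta(\hat\gamma,\mathbf W')$, let $J$ be their Jacobian with respect to $\hat\gamma$, and report
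$$\hat Y^*=\beta^T\hat X_c-\frac{U^TJU}{N}\,\pi(A).\tag{3}$$
Let $\ell^*(a)=\ell_c(a)-\pi(a)U^TJU/N$ be the leak of this score.

**Theorem 4.** *Suppose that $\beta$ is Lipschitz in $\hat\gamma$ for each $\mathbf W'$. Conditionally on $\mathbf W'$, we have $E[\ell^*(a)]=0$ and*
$$E[\ell^*(a)^2]\le\{h(a)+g(a)\}\,E\|\beta\|_\Sigma^2+\frac{3g(a)}N\,E\|\Sigma^{1/2}J\Sigma^{1/2}\|_F^2 .$$
*If $\beta$ is affine in $\hat\gamma$ for each $\mathbf W'$, then for all $p$, all $(\Gamma,\gamma,\Sigma)$ and all $x>0$,*
$$P\Big(|\ell^*(a)|>x\sqrt{h(a)+4g(a)}\;\|\beta\|_\Sigma\Big)\le3x^{-2/3}.$$

In the affine case the standardized leak is thus of order $n^{-1/2}$, whatever the dimension and covariance. This conclusion is unchanged if the corrected score is multiplied by a data-dependent scalar.

Several standard learners are affine up to such a scalar. With $S=\mathbf W'^T\mathbf W'$, the ridge weights are
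$$(n\hat\gamma\hat\gamma^T+S+\lambda I)^{-1}n\hat\gamma\ \propto\ (S+\lambda I)^{-1}\hat\gamma.$$
The minimum-norm interpolator is proportional to the projection of $\hat\gamma$ onto the null space of $S$. The class also contains the learners $\Sigma^{-1}(\hat\gamma-\gamma_0)$, which are the worst cases in Theorem 2 at $\varepsilon=0$. Correction after training is therefore strictly more powerful than preprocessing.

## 5 On the instability of the causality-aware approach in high dimensions

We now return to the stability comparison of [1], with least squares as the learner. When the solution is not unique, we take the one of minimum norm.

Let $\Sigma=I_p$ and fix $k$. Suppose that $p/n\to\delta\in(0,\infty)\setminus\{1\}$, that $\|\gamma\|^2\to s>0$, and that $n^{-1}(\mathbf A,\mathbf Y)^T(\mathbf A,\mathbf Y)$ has a positive definite limit. In this section $R^2$ and $\pi$ denote limiting values, and we assume $R^2>0$. Put
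$$\tau=1-R^2,\qquad \omega=s+\frac\delta\tau,\qquad \kappa=\frac s\omega,\qquad \nu=\frac{\max(1,\delta)}{\omega|1-\delta|},$$
$$B_c=\frac{\omega}{\omega+(1-\delta)_+},\qquad B_r=\frac{\tau\omega}{\tau\omega+(1-\delta)_+}.$$
We consider target populations in which $E[AA^T]$ and $E[Y^2]$ keep their training values while $\sigma=E[Y\pi(A)]$ varies. The absence of shift corresponds to $\sigma=R^2$.

**Theorem 5.** *The coefficients and noise variances of the two test predictions converge in probability to those of*
$$\hat Y_c=B_c\{\kappa Y+(1-\kappa)\pi(A)+\sqrt\nu\,Z\},\qquad \hat Y_r=B_r\{\kappa Y-\kappa\,\pi(A)+\sqrt\nu\,Z\},$$
*where $Z\sim N(0,1)$ is independent of $(A,Y)$. The limiting mean squared errors are affine in $\sigma$. If $\delta>s\tau$, the absolute slope of $\mathrm{MSE}_c$ is at least $\delta/(s\tau)$ times that of $\mathrm{MSE}_r$. If $\delta>1$, then*
$$\mathrm{MSE}_c-\mathrm{MSE}_r=(1-2\kappa)R^2-2(1-\kappa)\sigma .$$

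The causality-aware approach is thus the less stable of the two once $p/n>s(1-R^2)$. For weak signals this happens well before $p$ reaches $n$. Comparing errors on an unshifted test set does not reveal the problem. For $\delta>1$, the causality-aware approach wins that comparison by exactly $R^2$, however weak the signal.

The table evaluates the limits at $\delta=4$, $s=2$ and $R^2=1/2$.

| Target population | $\mathrm{MSE}_c$ | $\mathrm{MSE}_r$ | With correction (3) |
|---|---|---|---|
| No shift ($\sigma=0.5$) | 0.45 | 0.95 | 0.77 |
| No association ($\sigma=0$) | 1.09 | 0.79 | 0.77 |
| Reversed association ($\sigma=-0.5$) | 1.73 | 0.63 | 0.77 |

## 6 Final remarks

The conclusions of [1] hold for fixed $p$ because its learners then have a vanishing gap $b^{tr}-b^{ts}$. When the gap persists, it becomes the coefficient of the confounder-only prediction. An analyst who prepares data for unknown learners must pay the price in Theorem 2. An analyst who controls a sufficiently smooth learner can use (3).

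Our upper bounds and exact distributions assume Gaussian errors, which [1] does not. The lower bound of Theorem 2 holds for any class of error laws containing the Gaussian. The leak itself is also more general: for $\beta=\hat\gamma$, equation (4) below gives $E[\ell_c(a)]=\pi(a)\operatorname{tr}(\Sigma)/N$ for any independent centered errors with covariance $\Sigma$. We have not determined the sharp trade-off for non-Gaussian errors or nonlinear learners.

# SUPPLEMENT

We fix $a$ and drop it from $\pi$, $h$, $g$, $L$ and $\bar L$. We put $\theta=\pi/\sqrt N$, so that $\theta^2=g$.

## 1 Proof of Theorem 1

Let $\Xi=\mathbf W^T\mathbf A(\mathbf A^T\mathbf A)^{-1}$, and recall that $\Omega=\Gamma+\gamma\hat\phi^T$. Since $\mathbf X=\mathbf A\Omega^T+\mathbf Y_\perp\gamma^T+\mathbf W$ and $\mathbf A^T\mathbf Y_\perp=0$, least squares gives
$$\hat\Omega=\Omega+\Xi,\qquad \hat\gamma=\gamma+\mathbf W^T\mathbf Y_\perp/N,\qquad \hat\Gamma=\hat\Omega-\hat\gamma\hat\phi^T.$$
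Therefore,
$$(\Gamma-\hat\Gamma)a=\pi\,(\hat\gamma-\gamma)-\Xi a,\qquad (\Gamma-\hat\Omega)a=-\pi\,\gamma-\Xi a.\tag{4}$$

The quantities $\Xi$, $\hat\gamma$ and $\hat{\mathbf W}$ depend on the projections of $\mathbf W$ onto three orthogonal subspaces of $\mathbb R^n$. They are thus independent, with $\Xi a\sim N_p(0,h\Sigma)$ and $\hat\gamma\sim N_p(\gamma,\Sigma/N)$.

The adjusted training matrices are
$$\hat{\mathbf X}_c=\mathbf Y\hat\gamma^T+\hat{\mathbf W},\qquad \hat{\mathbf X}_r=\mathbf Y_\perp\hat\gamma^T+\hat{\mathbf W}.\tag{5}$$
Each is a one-to-one function of $(\hat\gamma,\hat{\mathbf W})$, so $\Xi$ is independent of both. Adding $\gamma y+W$ to (4) gives the two conditional laws. Multiplying (4) by $\beta^T$ gives the two leaks. ∎

## 2 Proofs of Theorems 2 and 3

### 2.1 The upper bound in Theorem 2

By the same orthogonality argument, $\Xi$, $\hat\gamma$, $U$ and $\mathbf W'$ are independent, and $U\sim N_p(0,\Sigma)$. Hence
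$$Z=\sqrt N\,\Sigma^{-1/2}(\hat\gamma-\gamma),\qquad U_0=\Sigma^{-1/2}U$$
are independent standard normal vectors. So are
$$G=\frac{Z+\sqrt\varepsilon\,U_0}{\sqrt{1+\varepsilon}},\qquad G'=\frac{\sqrt\varepsilon\,Z-U_0}{\sqrt{1+\varepsilon}}.$$
The learner can compute
$$\tilde{\mathbf X}^T\mathbf Y/n=\tilde\gamma=\gamma+\sqrt{(1+\varepsilon)/N}\;\Sigma^{1/2}G,$$
so (1) holds.

For any learner, $u=\Sigma^{1/2}\beta/\|\beta\|_\Sigma$ is a unit vector determined by $(G,\mathbf W')$. By (4) and the definition of $\tilde\Gamma$,
$$\frac{\ell(a)}{\|\beta\|_\Sigma}
=\theta\,u^T\Big(Z-\frac{(p-1)\sqrt\varepsilon}{1+p\varepsilon}U_0\Big)-u^T\Sigma^{-1/2}\Xi a
=\frac{\theta\sqrt{1+\varepsilon}}{1+p\varepsilon}\,u^T\big(G+p\sqrt\varepsilon\,G'\big)-u^T\Sigma^{-1/2}\Xi a.$$
The vectors $G'$ and $\Xi a$ are centered, and independent of each other and of $(G,\mathbf W')$. The second moment is therefore
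$$h+\frac{g(1+\varepsilon)}{(1+p\varepsilon)^2}\big\{E(u^TG)^2+p^2\varepsilon\big\}.$$
We have $E(u^TG)^2\le E\|G\|^2=p$, with equality for the learner $\Sigma^{-1}(\tilde\gamma-\gamma_0)$ at $\gamma=\gamma_0$. This gives $L=h+g\Psi(p\varepsilon)$. The same computation with $\varepsilon=0$, and $\hat{\mathbf W}$ in place of $\mathbf W'$, gives $L=h+gp$ for the causality-aware adjustment.

### 2.2 Two lemmas

**Lemma 1.** *Let $Z\sim N_p(0,I_p)$. For all $w,v\in\mathbb R^p$ and $\theta\in\mathbb R$,*
$$E\,\frac{\langle Z+w,\ \theta Z-v\rangle^2}{\|Z+w\|^2}\ \ge\ \theta^2\,\frac{p-\|w\|^2}{1+\|w\|^2}.$$

*Proof.* The case $\theta=0$ is trivial, so by scaling we may take $\theta=1$. Put $x=\|w\|^2$, $G=Z+w$, $u=G/\|G\|$ and $v'=v+w$. Since $u^T(Z-v)=\|G\|-u^Tv'$, the left side equals
$$p+x-2w^Tv'+v'^TE[uu^T]v'.$$
If $w=0$, this is at least $p$. Otherwise, rotate $w$ onto the first axis. By reflection symmetry in the other coordinates, $E[uu^T]$ is diagonal, with first entry $q=E[G_1^2/\|G\|^2]$. The minimum over $v'$ is then $p+x-x/q$.

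The noncentral variable $G_1^2$ is distributed as $\chi^2_M$, where $(M-1)/2$ is Poisson with mean $x/2$. Thus $E[M]=1+x$ and $\operatorname{Var}(M)=2x$. Given $M$, the ratio $G_1^2/\|G\|^2$ has mean $M/(M+p-1)$. By the Cauchy–Schwarz inequality,
$$q=E\frac{M}{M+p-1}\ge\frac{(E[M])^2}{E[M(M+p-1)]}=\frac{(1+x)^2}{(1+x)(p+x)+2x}.$$
It follows that
$$p+x-\frac xq\ \ge\ \frac{p+x}{1+x}-\frac{2x^2}{(1+x)^2}\ \ge\ \frac{p-x}{1+x}.\qquad∎$$

For the rest of this section, let $\Sigma=I_p$ and draw the parameters from (2). Put $\kappa=Ns/(Ns+p)$ and $\bar\gamma=\kappa\hat\gamma$. The data are equivalent to $(\hat\gamma,\hat\Omega,\hat{\mathbf W})$. These are independent Gaussian observations of $\gamma$ and $\Omega$, together with an independent matrix whose law is free of the parameters. Gaussian conjugacy gives
$$\gamma=\bar\gamma-\sqrt{\kappa/N}\,Z,\qquad \Omega a=\kappa\hat\Omega a+\sqrt{\kappa h}\,Z',\tag{6}$$
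where $Z$ and $Z'$ now denote standard normal vectors that are independent of each other, of the data, and of any randomization used by the adjustment.

**Lemma 2.** *If some function $\tilde\gamma(T)$ satisfies $E\|\tilde\gamma-\bar\gamma\|^2\le\kappa t/N$, then $\bar L\ge\kappa\{h+g\underline\Psi(t)\}$.*

*Proof.* Assume $\bar L<\infty$. Put $w=\sqrt{N/\kappa}\,(\tilde\gamma-\bar\gamma)$ and $G=Z+w$. Then $E\|w\|^2\le t$ and $\tilde\gamma-\gamma=\sqrt{\kappa/N}\,G$.

Since $\Gamma a=\Omega a-\pi\gamma$, equation (6) gives
$$(\Gamma-\tilde\Gamma)a=\sqrt\kappa\,\big(D+\sqrt h\,Z'\big),\qquad D=\theta Z-V,$$
where $V$ depends only on the data and the randomization. The vector $Z'$ is independent of $(T,\gamma,D)$. Hence every unit vector $\beta(T;\gamma)$ satisfies
$$E(\beta^TD)^2\le\Lambda:=\bar L/\kappa-h.\tag{7}$$

First take $\beta=(\tilde\gamma-\gamma)/\|\tilde\gamma-\gamma\|=G/\|G\|$. Condition on $(w,V)$ and apply Lemma 1. The function $x\mapsto(p-x)/(1+x)$ is convex and decreasing, so Jensen's inequality yields
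$$\Lambda\ge g\,\frac{p-t}{1+t}.$$

Next, applying (7) to each coordinate vector gives $E\|D\|^2\le p\Lambda$. In particular $V$ is square integrable, and $E[Z^TD]=\theta p$. Let $\alpha=p/(p+t)$. Since $Z$ and $w$ are independent,
$$E\|G\|^2\le p+t,\qquad E\|Z-\alpha G\|^2\le(1-\alpha)^2p+\alpha^2t=\frac{pt}{p+t}.$$
Write $Z=\alpha G+(Z-\alpha G)$ and apply the Cauchy–Schwarz inequality to each part. For the first part, use (7) with $\beta=G/\|G\|$. We obtain
$$|\theta|\,p\le\alpha\sqrt{(p+t)\Lambda}+\sqrt{\frac{pt}{p+t}}\sqrt{p\Lambda}=p\sqrt\Lambda\,\frac{1+\sqrt t}{\sqrt{p+t}}.$$
Thus $\Lambda\ge g(p+t)/(1+\sqrt t)^2$ as well. ∎

### 2.3 The lower bound in Theorem 2

Averaging (1) over the prior and using (6), we have
$$\frac{\kappa p}N+E\|\tilde\gamma-\bar\gamma\|^2=E\|\tilde\gamma-\gamma\|^2\le\frac{(1+\varepsilon)p}N.$$
Lemma 2 therefore applies with $t=p(1+\varepsilon-\kappa)/\kappa$, and $L\ge\bar L\ge\kappa\{h+g\underline\Psi(t)\}$. As $s\to\infty$, we have $\kappa\to1$ and $t\to p\varepsilon$. The lower bound follows by continuity.

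It remains to compare the two bounds. With $t=p\varepsilon$,
$$\frac{\underline\Psi(t)}{\Psi(t)}=\max\Big\{\frac{1-\varepsilon}{1+\varepsilon},\ \frac{1+t}{(1+\sqrt t)^2}\Big\}.$$
The second term is always at least $1/2$. If $\varepsilon\le p^{-1/3}$, the first term is at least $1-2\varepsilon\ge1-2p^{-1/3}$. Otherwise $t\ge p^{2/3}$, and the second term is at least $1-2/\sqrt t\ge1-2p^{-1/3}$. ∎

### 2.4 Proof of Theorem 3

Let $c=1+\kappa/N$, so that $\eta=c+\kappa s$. By (6), the posterior mean of $\mathrm{MSE}_0(\beta)$ is $(1-\beta^T\bar\gamma)^2+c\|\beta\|^2$. It is minimized by $\beta^\circ=\bar\gamma/(c+\|\bar\gamma\|^2)$, and the excess error of any other learner is
$$E\big[(\beta-\beta^\circ)^T(cI+\bar\gamma\bar\gamma^T)(\beta-\beta^\circ)\big].\tag{8}$$
Since $\bar\gamma\sim N_p(0,\kappa sI_p/p)$, the variable $r=\|\bar\gamma\|^2-\kappa s$ has $E[r^2]=2\kappa^2s^2/p$. Also,
$$\bar\gamma-\eta\beta^\circ=\frac{r\,\bar\gamma}{c+\|\bar\gamma\|^2},\tag{9}$$
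and this vector has norm at most $|r|/2$ because $c\ge1$.

Suppose that $\beta(T)$ has excess error at most $\Delta$. By (8), $E\|\beta-\beta^\circ\|^2\le\Delta$. The estimator $\eta\beta(T)$ then satisfies
$$E\|\eta\beta-\bar\gamma\|^2\le2\eta^2\Delta+\kappa^2s^2/p=\kappa t/N.$$
Lemma 2 and the inequality $\underline\Psi(t)\ge p/\{2(1+t)\}$ give the lower bound.

For the perturbed adjustment, take $\beta=\kappa\tilde\gamma/\eta$. Then
$$\beta-\beta^\circ=\frac{\bar\gamma-\eta\beta^\circ}{\eta}+\frac\kappa\eta\sqrt{\varepsilon/N}\,U,$$
where $U$ is centered and independent of $\bar\gamma$. By (9), the first term contributes at most $E[r^2]/\eta^2\le2/p$ to (8). The second contributes $\kappa^2\varepsilon(cp+\kappa s)/(N\eta^2)\le\varepsilon p/N$. ∎

### 2.5 A note on more general adjustments

Lemma 2 only uses that $\tilde\Gamma a$ is a function of the data and the randomization. The lower bounds thus also cover the subtraction of a nonlinear function of $a$, as in the additive-model adjustments of [1].

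An adjustment might also delete some directions, confining $\beta$ to a subspace of dimension $p'\ge1$ determined by $T$. In the proof of Lemma 2, replace $Z$, $w$ and $V$ by the coordinates of their projections onto that subspace. The new $Z$ is standard normal and independent of the data, and $\|w\|$ does not increase. The lemma then holds with $p'$ in place of $p$ in the definition of $\underline\Psi$, and with the same $t$. Projecting out a few estimated confounder directions therefore does not avoid the trade-off.

## 3 Proof of Theorem 4

We use the following identities [13, 15]. If $Z\sim N_p(0,I_p)$ and $f:\mathbb R^p\to\mathbb R^p$ is Lipschitz, then $Z^Tf(Z)-\operatorname{div}f(Z)$ has mean zero and second moment $E\|f\|^2+E\operatorname{tr}\{(\nabla f)^2\}$.

Condition on $\mathbf W'$, and let $Z$ and $U_0$ be as in Supplementary Section 2.1. Put $f(Z)=\Sigma^{1/2}\beta$ and $K=\Sigma^{1/2}J\Sigma^{1/2}$, so that $\nabla f=K/\sqrt N$. By (4),
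$$\ell^*(a)=\theta\,\big(Z^Tf-\operatorname{div}f\big)+\frac\theta{\sqrt N}\big(\operatorname{tr}K-U_0^TKU_0\big)-\beta^T\Xi a.$$
The first term is a centered function of $Z$. The second is centered given $Z$, and the third is centered given $(Z,U_0)$. The three terms are thus uncorrelated, and their second moments are
$$g\Big(E\|f\|^2+\frac{E\operatorname{tr}(K^2)}N\Big),\qquad \frac gN\,E\big[\operatorname{tr}(K^2)+\|K\|_F^2\big],\qquad h\,E\|f\|^2 .$$
Since $\operatorname{tr}(K^2)\le\|K\|_F^2$, the first claim follows.

In the affine case, $f=f(0)+KZ/\sqrt N$ with $K$ constant. Let $Q=\|f\|^2=\|\beta\|_\Sigma^2$. Then $E[Q]\ge\|K\|_F^2/N$, and so
$$E[\ell^*(a)^2]\le(h+4g)\,E[Q].\tag{10}$$
If the right side is zero, there is nothing more to prove. Otherwise, a singular value decomposition of $K$ gives $Q=\sum_i(\mu_i+d_iZ_i)^2$ with independent standard normal $Z_i$. For $\lambda>0$, the inequality $e^{-z}\le(1+2z)^{-1/2}$ gives
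$$E[e^{-\lambda Q}]=\prod_i\frac{\exp\{-\lambda\mu_i^2/(1+2\lambda d_i^2)\}}{(1+2\lambda d_i^2)^{1/2}}\le\prod_i\{1+2\lambda(\mu_i^2+d_i^2)\}^{-1/2}\le(1+2\lambda E[Q])^{-1/2}.$$
Taking $\lambda=1/(2yE[Q])$ shows that $P(Q\le yE[Q])\le\sqrt{ey}$ for every $y>0$. By (10) and Markov's inequality, the probability in the theorem is at most $\sqrt{ey}+1/(x^2y)$. The choice $y=x^{-4/3}$ completes the proof. ∎

## 4 Proof of Theorem 5

Let $m=n-k-1$. In an orthonormal basis of the residual space, $\hat{\mathbf W}$ becomes an $m\times p$ standard Gaussian matrix $H$, independent of $\hat\gamma$. By (5),
$$\|\mathbf Y-\hat{\mathbf X}_c\beta\|^2=n(1-\beta^T\hat\gamma)^2+\|H\beta\|^2,$$
$$\|\mathbf Y-\hat{\mathbf X}_r\beta\|^2=n-N+N(1-\beta^T\hat\gamma)^2+\|H\beta\|^2.$$
Let $\beta_0$ be the shortest minimizer of $\|H\beta\|^2$ subject to $\beta^T\hat\gamma=1$, and let $\rho=\|H\beta_0\|^2$. Minimizing first with $\beta^T\hat\gamma$ fixed, and then over its value, gives
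$$\beta_c=\frac n{n+\rho}\,\beta_0,\qquad \beta_r=\frac N{N+\rho}\,\beta_0.$$

Condition on $\hat\gamma$ and rotate it onto the first axis. Write $H=(H_1,H_2)$, where $H_1$ is the first column. Then $\beta_0=(1,\zeta)/\|\hat\gamma\|$, where $\zeta=-H_2^+H_1$ has a rotation-invariant law.

The residual sum of squares of $H_1$ on $H_2$ is $\|\hat\gamma\|^2\rho\sim\chi^2_{(m-p+1)_+}$. Put $m_1=\min(m,p-1)$ and $m_2=\max(m,p-1)$. Then $\|\zeta\|^2$ is distributed as $z^TS_0^{-1}z$, where $z\sim N_{m_1}(0,I)$ and $S_0$ is an independent standard Wishart matrix with $m_2$ degrees of freedom. By Hotelling's classical result, this is the ratio of independent $\chi^2_{m_1}$ and $\chi^2_{m_2-m_1+1}$ variables.

Since $\hat\gamma\sim N_p(\gamma,I_p/N)$, we have $\|\hat\gamma\|^2\to\omega$ and $\hat\gamma^T\gamma\to s$ in probability. By rotation invariance, the contribution of $\zeta$ to $\beta_0^T\gamma$ is $O_P(p^{-1/2})$. The law of large numbers now gives
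$$\rho/n\to(1-\delta)_+/\omega,\qquad \|\beta_0\|^2\to\nu,\qquad \beta_0^T\gamma\to\kappa .$$
Hence $(b^{tr},b^{ts},\|\beta\|^2)\to(B,B\kappa,B^2\nu)$, with $B=B_c$ or $B=B_r$. Because $h(a)\to0$, Theorem 1 yields the two limiting predictions.

A prediction $bY+\lambda\pi(A)+B\sqrt\nu Z$ has mean squared error
$$(1-b)^2+\lambda^2R^2-2(1-b)\lambda\sigma+B^2\nu.\tag{11}$$
The absolute slopes in $\sigma$ are therefore $2(1-\kappa)B_c(1-\kappa B_c)$ and $2\kappa B_r(1-\kappa B_r)$.

If $\delta>s\tau$, then $\kappa<1/2$, so $B\mapsto B(1-\kappa B)$ is increasing on $[0,1]$. Since $B_c\ge B_r$, the ratio of the slopes is at least $(1-\kappa)/\kappa=\delta/(s\tau)$. If $\delta>1$, then $B_c=B_r=1$, and subtracting the two instances of (11) gives the last claim. ∎

For the last column of the table, withholding $U$ replaces $m$ by $m-1$ and leaves these limits unchanged. Theorem 4 makes the leak vanish, so the limiting error is $(1-\kappa)^2+\nu$.
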